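# The Price of Robustness in Long Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust two-player zero-sum Markov game (RTZMG), each player guards against its own set of transition kernels. Sample complexity bounds for these games change form when the uncertainty level $\sigma$ is of order $1/H$, where $H$ is the horizon. We determine what happens to the game itself in this window. For every finite time-homogeneous game and every $\phi$-divergence, the robust values have an asymptotic closed form in terms of the nominal limit value, with no ergodicity assumption. A single pair of policies attains these values, and is an approximate robust Nash equilibrium, for all long horizons and all small divergence sets at once. Markov policies cannot do this for even two uncertainty levels. For total variation sets of a known common level, we show that the saddle point of the nominal game discounted by $1-\sigma$ is a robust equilibrium up to $3\sigma H\sqrt{\min\{H,1/\sigma\}/p}$, where $p$ is the least positive transition probability. This bound allows time-varying dynamics and does not depend on the numbers of states and actions. Under the exponential time hypothesis for PPAD, it is optimal up to a constant among polynomial-time algorithms with Markov output, whenever it improves on the elementary bound.

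## 1 Introduction

Distributionally robust Markov games model agents who compete in an environment that may differ from the one they trained in. Li et al. [1] study the zero-sum case offline. The two players in their model may choose different uncertainty levels $\sigma^+,\sigma^-$ and different divergences. Their lower bound changes form at $\sigma\asymp1/H$, and their upper bound contains the function

$$f(\sigma,H)=\frac{H\sigma-1+(1-\sigma)^H}{\sigma^2}.\tag{1}$$

*The window $\sigma\asymp1/H$ is where total variation (TV) uncertainty starts to have a first-order effect.* The simulation lemma bounds that effect by $\sigma H^2$, which is no longer small compared with $H$. The players also fear different kernels, so their objectives no longer sum to a constant, and computing an exact equilibrium is PPAD-hard [2].

Existing methods handle this window by solving a robust Bellman recursion for one specified pair of uncertainty sets. They do not say what the resulting values are, or whether the specification was needed. We therefore ask:

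> *What does robustness cost in a long zero-sum game, and must the players know their uncertainty sets to pay no more than that?*

### 1.1 Contribution

We use a two-sided gap that bounds the Nash gap, each player's loss against the worst opponent, and the gap of [1]. Table 1 summarizes the results in the critical window.

**(i) A closed form for the robust values.** Let $v$ be the limit value of a time-homogeneous nominal game. As $H\to\infty$ and $\sigma\to0$ at any relative rate, the max-player's robust value is

$$Hv(s)-\kappa f(\kappa,H)\,\big(v(s)-\min v\big)+o(H).$$

The divergence and its level enter only through the mass $\kappa$ that can leave the support of a nominal row.

**(ii) One policy pair for all small divergence sets.** For each $\varepsilon$, we construct policies with gap at most $\varepsilon H$ that use no information about the horizon, the levels or the divergences. They can be built from an offline dataset whose size is also independent of these quantities.

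**(iii) Memory is necessary.** In a three-state game, every Markov policy loses $\Omega(H)$ at one of any two distinct levels $c/H$ and $c'/H$.

**(iv) A sharp finite-horizon bound.** For a known common TV level, value iteration on the discounted nominal game has gap $O(\sigma H\min\{L,\sqrt{L/p}\})$, where $L=\min\{H,1/\sigma\}$. We prove a matching conditional hardness result.

**(v) Extension to other sets.** The critical limit exists for all semialgebraic uncertainty sets, including Wasserstein balls. Statement (ii) fails at that generality, already for $\ell_\infty$ balls.

**Table 1.** Worst-case two-sided gap for TV levels $\sigma^\pm=c^\pm/H$, with constants $c^\pm>0$, fixed $p$ and large $H$.

| Policies | Gap | Uncertainty levels |
|---|---|---|
| Nominal saddle point | $\Theta(H)$ | not used |
| **Algorithm 1** (time-homogeneous games) | $\varepsilon H$, for any fixed $\varepsilon$ | not used |
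| **Algorithm 2** (Markov, polynomial time) | $O(\sqrt{H/p})$ | known, equal |
| Conditional lower bound (Markov, polynomial time) | $\Omega(\sqrt{H/p})$ | known, equal |
| Lower bound (all Markov policies, including those of [1]) | $\Omega(H)$ | known, unequal |

### 1.2 Related Work

**Robust Markov games.** Finite-sample guarantees for specified uncertainty sets appear in [1, 3, 4, 5, 6]. The decentralized method of [7] also involves $p$; as summarized in [5], it reaches accuracy $\varepsilon$ when $\sigma\le\max\{\varepsilon/(SH^2),p/H\}$. Our bound in (iv) is $o(H)$ whenever $\sigma=o(p)$. McMahan et al. [2] embed bimatrix games in robust zero-sum games. We use that idea with Rubinstein's theorem [8] to locate the accuracy at which TV sets become hard.

**Long stochastic games.** Bewley and Kohlberg [9] proved that the nominal limit value exists. Mertens and Neyman [10] constructed policies that nearly guarantee it at all long horizons, extending the solution of the Big Match [11]. The counter and the potential in Algorithm 1 are theirs. The stability of discounted values under multiplicative perturbations is due to Solan [12]. We combine these tools and show that the guarantee degrades at exactly the optimal rate when an adaptive adversary also changes the supports.

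Long-run results for a fixed robust or definable model include [13, 14, 15]. Uncertainty about the duration or the evaluation of play is studied in [16, 17]. Games in which all transitions are slow are treated in [18], whereas our nominal transitions remain fast. The proof of (v) uses a random horizon, as in [16], and a recursion of Crandall–Liggett type [19].

**Robustness and discounting.** The Bellman operator of a contamination set is a discounted operator plus a constant [20]. When the minimal value vanishes, a TV set is equivalent to a discounted problem that still has an adversary [21]. Result (iv) bounds the effect of that remaining adversary by a total-variance argument in the spirit of [22].

## 2 Problem Formulation

An RTZMG has a state space $\mathcal S$ of size $S\ge2$, action sets of sizes $A$ and $B$, rewards $r_h(s,a,b)\in[0,1]$ and nominal rows $P^0_{h,s,a,b}\in\Delta(\mathcal S)$. We write $p$ for the least positive entry of $P^0$. The game is *time-homogeneous* if $r$ and $P^0$ do not depend on $h$. In that case $v\in[0,1]^S$ denotes the limit of the nominal $H$-step value divided by $H$ [9].

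Throughout, $e_s$ is the point mass at $s$, $\operatorname{val}$ is the value of a matrix game, and $\|\cdot\|$ is the supremum norm.

**Uncertainty sets.** A *generator* is a lower semicontinuous convex function $\phi:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and vanishes exactly at $1$. Put $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$ and $0\cdot\infty=0$. The *divergence set* of level $\sigma\ge0$ replaces each nominal row $P^0$, independently of the other rows, by any distribution $P$ with

$$\sum_{s':P^0(s')>0}P^0(s')\,\phi\!\left(\frac{P(s')}{P^0(s')}\right)+\phi_\infty\sum_{s':P^0(s')=0}P(s')\le\sigma .$$

The *size* of the set is the largest TV distance between an admissible row and its nominal row. For a fixed generator, the size tends to zero with $\sigma$. The *leak rate* is

$$\kappa=\max\{\omega\in[0,1]:\ \phi(1-\omega)+\omega\phi_\infty\le\sigma\}.\tag{2}$$

For $\sigma\le1$, it takes the following values.

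| Divergence | $\phi(t)$ | $\kappa$ |
|---|---|---|
| TV | $\lvert t-1\rvert/2$ | $\sigma$ |
| Squared Hellinger | $(\sqrt t-1)^2$ | $\sigma-\sigma^2/4$ |
| Reverse KL | $t-1-\log t$ | $1-e^{-\sigma}$ |
| KL, $\chi^2$ | $t\log t-t+1$, $(t-1)^2$ | $0$ |

The max-player uses a set $\mathcal U^+$ and the min-player uses a set $\mathcal U^-$, with leak rates $\kappa^+$ and $\kappa^-$.

**Robust value functions.** Policies may depend on past states and actions. At each step, nature sees the history and the current actions, and then selects an admissible row. For initial state $s$, define

$$V^{\mu,\nu,+}(s)=\inf_{\text{nature in }\mathcal U^+}\mathbb E\sum_{h=1}^Hr_h,\qquad V^{\mu,\nu,-}(s)=\sup_{\text{nature in }\mathcal U^-}\mathbb E\sum_{h=1}^Hr_h .$$

For Markov policies these are the values of [1].

**Robust Bellman equations.** The optimal value $V^{\star,+}=V_1$ is given by $V_{H+1}=0$ and

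$$V_h(s)=\operatorname{val}\Big[r_h(s,a,b)+\inf_{P\in\mathcal U^+_{h,s,a,b}}PV_{h+1}\Big].$$

The value $V^{\star,-}$ uses a supremum over $\mathcal U^-$ instead. The saddle points of these recursions guarantee their values against all policies. Hence, for every $\mu,\nu$,

$$\inf_{\nu'}V^{\mu,\nu',\pm}\le V^{\star,\pm}\le\sup_{\mu'}V^{\mu',\nu,\pm}.\tag{3}$$

Exchanging the players and replacing $r$ by $1-r$ turns $V^\pm$ into $H-V^\mp$. We call this *player symmetry*.

**Robust Nash equilibrium.** The Nash gap measures the gain from a unilateral deviation:

$$\mathrm{Gap}_{\sf N}(\mu,\nu)=\max_s\max\Big\{\sup_{\mu'}V^{\mu',\nu,+}(s)-V^{\mu,\nu,+}(s),\ \ V^{\mu,\nu,-}(s)-\inf_{\nu'}V^{\mu,\nu',-}(s)\Big\}.$$

The gap of [1] is different: it compares the two best-response values with $V^{\star,+}$ and $V^{\star,-}$. A third criterion is the *security loss* $V^{\star,+}-\inf_{\nu'}V^{\mu,\nu',+}$ of $\mu$, together with its counterpart for $\nu$.

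**Our Goal.** By (3), all three criteria are bounded by the two-sided gap

$$\mathrm{Gap}(\mu,\nu)=\max_{\diamond\in\{+,-\}}\max_s\Big[\sup_{\mu'}V^{\mu',\nu,\diamond}(s)-\inf_{\nu'}V^{\mu,\nu',\diamond}(s)\Big].$$

We seek to identify $V^{\star,\pm}$ and to make this gap small compared with $H$.

## 3 Algorithm Design

A small divergence set lets nature do two things. It can tilt the positive probabilities by factors close to one, and it can send mass $\kappa$ to any state. Our first policy defends explicitly against a fixed amount of tilting. It will need no separate defense against the leaked mass.

### 3.1 Building a Tilted Nominal Game

Fix a time-homogeneous game and $\varepsilon\in(0,1]$. Set $\zeta=\varepsilon/20$ and $\delta=\zeta/(2S)$. For a row $P^0$, let

$$\mathcal M_\delta(P^0)=\{P\in\Delta(\mathcal S):\ e^{-\delta}P^0\le P\le e^\delta P^0\}.$$

For $\theta>0$, let $w_\theta\in[0,1]^S$ solve

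$$(1+\theta)\,w_\theta(s)=\operatorname{val}\Big[\theta\,r(s,a,b)+\min_{P\in\mathcal M_\delta(P^0_{s,a,b})}Pw_\theta\Big].\tag{4}$$

The solution exists and is unique by contraction. For $x\ge3$, define

$$\theta(x)=\frac1{x\log^2x},\qquad u_x=w_{\theta(x)},\qquad Y(s,x)=u_x(s)-\frac1{\log x}.$$

**Lemma 3.1.** *There is $M\ge3$ such that, for all $x,x'\ge M$ with $|x-x'|\le2$ and all $s$,*

$$\|u_x-v\|\le2\zeta,\qquad 1/\log x\le\zeta,\tag{5}$$

$$\big|Y(s,x')-Y(s,x)-\theta(x)(x'-x)\big|\le\zeta\,\theta(x).\tag{6}$$

The proof is in Appendix B.

### 3.2 A Counter Policy

Following [10], the player records how far its rewards have exceeded the nominal values of the visited states. It becomes more patient as this surplus grows.

> **Algorithm 1: Counter policy on the tilted game.**
>
> **Input:** $r$, $P^0$, $\varepsilon$. Set $x_1=M$. For $h=1,2,\dots$:
>
> 1. In state $s_h$, play an optimal mixed action of the matrix game in (4) with $\theta=\theta(x_h)$.
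> 2. Observe the reward $r_h$ and set $x_{h+1}=\max\{M,\ x_h+r_h-v(s_h)+4\zeta\}$.
>
> **Output:** this policy $\widehat\mu$, and the policy $\widehat\nu$ obtained by player symmetry.

### 3.3 Discounted Nominal Value Iteration

When both players use the same known TV level, a Markov construction is available. It applies to time-varying games and solves $HS$ ordinary matrix games.

> **Algorithm 2: Discounted nominal value iteration.**
>
> **Input:** $r$, $P^0$, $H$, $\sigma$. Set $W_{H+1}=0$. For $h=H,\dots,1$ and each $s$, compute
> $$W_h(s)=\operatorname{val}\big[r_h(s,a,b)+(1-\sigma)P^0_{h,s,a,b}W_{h+1}\big]$$
> and a saddle point $(\mu^\sigma_h(s),\nu^\sigma_h(s))$ of this matrix game.
>
> **Output:** $(\mu^\sigma,\nu^\sigma)$.

## 4 Performance Guarantees

With $f$ as in (1), and with $\kappa f(\kappa,H)=0$ at $\kappa=0$, define

$$\begin{aligned}\Phi^+(s)&=Hv(s)-\kappa^+f(\kappa^+,H)\,\big(v(s)-\min v\big),\\ \Phi^-(s)&=Hv(s)+\kappa^-f(\kappa^-,H)\,\big(\max v-v(s)\big).\end{aligned}$$

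The main result and its corollary are proved in Appendix C.

**Theorem 4.1 (Closed form and simultaneous optimality).** *Fix a time-homogeneous nominal game and $\varepsilon\in(0,1]$, and let $(\widehat\mu,\widehat\nu)$ be the output of Algorithm 1. There are $H_0,\eta_0>0$, depending only on the game and $\varepsilon$, with the following property. For every $H\ge H_0$ and all divergence sets $\mathcal U^+,\mathcal U^-$ of size at most $\eta_0$,*

$$\|V^{\star,\pm}-\Phi^\pm\|\le\varepsilon H\qquad\text{and}\qquad\mathrm{Gap}(\widehat\mu,\widehat\nu)\le\varepsilon H .$$

*The two sets may have different generators and different levels.*

In particular, fix a generator and let $H\to\infty$ and $\sigma^+\to0$ with $\kappa^+H\to c\in[0,\infty]$. Then

$$\frac{V^{\star,+}(s)}H\ \longrightarrow\ \min v+\frac{1-e^{-c}}{c}\,\big(v(s)-\min v\big),\tag{7}$$

where the fraction equals $1$ at $c=0$ and $0$ at $c=\infty$.

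**Corollary 4.2 (Offline data).** *Suppose the rewards are known and the dataset has*

$$N=\big\lceil 48\,p^{-1}\delta^{-2}\log(2S^2AB/\beta)\big\rceil=O\Big(\frac{S^2}{p\,\varepsilon^2}\log\frac{SAB}{\beta}\Big)$$

*independent transitions from each triple $(s,a,b)$. Run Algorithm 1 on the empirical kernel. With probability at least $1-\beta$, its output has $\mathrm{Gap}\le\varepsilon H$ in the true game, simultaneously for all $H\ge H_0'$ and all divergence sets of size at most $\eta_0'$. The constants $H_0',\eta_0'>0$ depend only on the game, $\varepsilon$ and $\beta$.*

The next result, proved in Appendix D, shows that the dependence on history cannot be removed.

**Theorem 4.3 (Lower bound for Markov policies).** *There is a time-homogeneous game with $S=3$, $A=B=2$ and deterministic transitions for which the following holds under TV sets. For all $c>c'\ge0$ there is $c_1>0$ such that, for all large $H$ and every Markov policy $\mu$:*

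*(a) the security loss of $\mu$ is at least $c_1H$ at one of the levels $c/H$ and $c'/H$;*

*(b) if $\{\sigma^+,\sigma^-\}=\{c/H,c'/H\}$, then $\mathrm{Gap}(\mu,\nu)\ge c_1H$ for every $\nu$.*

For equal TV levels we have explicit bounds, proved in Appendices E and F. Put

$$L=\min\{H,1/\sigma\},\qquad\Lambda=\sigma H\min\{L,\sqrt{L/p}\},$$

$$U^+=W_1+\sigma\sum_{h=2}^H\min W_h,\qquad U^-=W_1+\sigma\sum_{h=2}^H\max W_h .$$

**Theorem 4.4 (Upper bound for Algorithm 2).** *In every RTZMG with TV sets of levels $\sigma^+=\sigma^-=\sigma\in(0,1]$,*

$$\mathrm{Gap}(\mu^\sigma,\nu^\sigma)\le3\Lambda,\qquad0\le U^+-V^{\star,+}\le3\Lambda,\qquad0\le V^{\star,-}-U^-\le3\Lambda .$$

**Theorem 4.5 (Matching lower bounds).** *There is an absolute constant $c_2>0$ with the following property. Fix $H\ge4$ and rational $\sigma,p\in(0,1/8]$. Consider RTZMGs with horizon $H$, common TV level $\sigma$, and all positive transition probabilities at least $p$.*

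*(a) Some such game has $\|U^+-V^{\star,+}\|\ge c_2\Lambda$.*

*(b) Under the exponential time hypothesis for PPAD, no polynomial-time algorithm finds Markov policies with $\mathrm{Gap}_{\sf N}\le c_2\Lambda$ in every such game.*

These results have two main consequences.

(i) **Theorems 4.1 and 4.3** separate the cost of robustness from the choice of a policy. Robustness can lower the value by a constant fraction of $H$. However, a player with memory gives up only $\varepsilon H$ of nominal performance to be nearly optimal at every small level. A Markov player may face a trade-off of order $H$. For KL and $\chi^2$ sets, the normalized values tend to $v$ however slowly the levels vanish.

(ii) **Theorems 4.4 and 4.5** show when TV robustness differs from discounting. Since $\Lambda\le H\sqrt{\sigma/p}$, a difference of order $H$ requires a transition of probability $O(\sigma)$. The same is needed for equilibria to be hard to compute at accuracy of order $H$.

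Finally, the existence of the critical limit extends beyond divergence sets. The proof is in Appendix G.

**Theorem 4.6 (General uncertainty sets).** *Consider a time-homogeneous game with nonempty sets $\mathcal U^\sigma_{s,a,b}\subseteq\Delta(\mathcal S)$ such that each set $\{(\sigma,P):P\in\mathcal U^\sigma_{s,a,b}\}$ is semialgebraic. For every $c\ge0$, the values $V^{\star,\pm}/H$ at level $\sigma=c/H$ converge as $H\to\infty$.*

## 5 Examples

**The Big Match.** For the game of Appendix D, $v$ equals $1/2$ at the initial state and $0$ and $1$ at the absorbing states. Under TV, the robust value at the initial state is $(1-(1-\sigma)^H)/(2\sigma)$. This equals $\Phi^+$ exactly.

**An $\ell_\infty$ ball.** The max-player makes one initial choice. The first option leads to an absorbing state with reward $3/4$. The second leads to a pair of states with reward $1$, each of which moves uniformly within the pair. There are also two absorbing states with reward $0$.

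With an $\ell_\infty$ ball of radius $\sigma$, nature can remove at most $\sigma$ per step from the first option and at most $2\sigma$ from the second. It can send exactly these amounts to the zero states. At $\sigma=c/H$, the normalized values of the two options therefore tend to

$$\frac34\cdot\frac{1-e^{-c}}c\qquad\text{and}\qquad\frac{1+e^{-c}}2\cdot\frac{1-e^{-c}}c .$$

The better option changes at $c=\log2$, and the choice precedes every observation. Hence no policy is nearly optimal on both sides of this point. Theorem 4.1 relies on the leak rate (2) being the same for every row.

## 6 Conclusion

In a long zero-sum game with small divergence sets, robustness has the explicit price (7). A player with one counter can attain the resulting value without knowing the sets, and a Markov player in general cannot. For a known common TV level, discounting the nominal game is conditionally optimal among efficient Markov methods.

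The constants $H_0$ and $\eta_0$ depend on how fast the discounted values converge, and we claim no polynomial bound for them or for Algorithm 1. We also do not show that every robust equilibrium has payoffs near $\Phi^\pm$.

## A Preliminaries

### A.1 Results used from the literature

**(F1) Discounted values** (Shapley; Bewley and Kohlberg [9]). A finite discounted zero-sum game has stationary optimal policies. The solution $v_\theta$ of $(1+\theta)v_\theta=\operatorname{val}[\theta r+P^0v_\theta]$ tends to $v$ as $\theta\downarrow0$.

**(F2) Semialgebraic functions** [24]. Sets defined by first-order formulas over the real field are semialgebraic. A bounded semialgebraic function of $\theta>0$ equals, near zero, a convergent power series in $\theta^{1/k}$ for some integer $k\ge1$.

**(F3) Matrix-forest theorem** [23]. Let $G$ be a stochastic matrix and let $\tau>0$. Consider spanning rooted forests with edges directed toward the roots, each weighted by the product of $\tau G_{kl}$ over its edges $(k,l)$. The $(i,j)$ entry of $(I+\tau(I-G))^{-1}$ is the fraction of the total weight carried by forests in which $i$ has root $j$.

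**(F4) Bimatrix hardness** [8]. Assume the exponential time hypothesis for PPAD, namely that EndOfALine instances of size $n$ require time $2^{\widetilde\Omega(n)}$. There is an absolute $\epsilon_0>0$ such that no polynomial-time algorithm finds $\epsilon_0$-Nash equilibria of bimatrix games with payoffs in $[0,1]$.

### A.2 The structure of a small divergence set

**Lemma A.1.** *Let $0<\delta\le1$, and consider a divergence set of size $\eta\le\delta p/8$ and leak rate $\kappa$. For every nominal row $P^0$:*

*(a) every admissible row equals $(1-\kappa)P'+\kappa Q$ for some $P'\in\mathcal M_{\delta/2}(P^0)$ and $Q\in\Delta(\mathcal S)$;*

*(b) the row $(1-\kappa)P^0+\kappa e_s$ is admissible for every state $s$.*

*Moreover, $\kappa\le2\eta$.*

*Proof.* (a) Let $P$ be admissible, with mass $\omega\le\eta$ outside the support of $P^0$. Jensen's inequality gives $\phi(1-\omega)+\omega\phi_\infty\le\sigma$, so $\omega\le\kappa$. Let $P'$ be $P$ conditioned on the support. On that support,

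$$e^{-\delta/2}\le1-\frac\eta p\le\frac{P'}{P^0}\le\frac{1+\eta/p}{1-\eta}\le e^{\delta/2}.$$

Since $P\ge(1-\omega)P'\ge(1-\kappa)P'$, the decomposition follows.

(b) If $P^0(s)=0$, the divergence of this row is exactly $\phi(1-\kappa)+\kappa\phi_\infty\le\sigma$. If $P^0(s)>0$, the same quantity is an upper bound. Indeed, all slopes of $\phi$ are at most $\phi_\infty$, so

$$P^0(s)\,\phi\big(1-\kappa+\kappa/P^0(s)\big)\le P^0(s)\,\phi(1-\kappa)+\kappa\phi_\infty .$$

Finally, choose $s$ with $P^0(s)\le1/2$. The row in (b) is then at TV distance at least $\kappa/2$ from $P^0$. ∎

## B Proof of Lemma 3.1

**Step 1: Comparing tilted and nominal values.** This is the argument of [12]. Fix $\theta$, and let $P$ be a kernel whose rows attain the minima in (4). Then $w_\theta$ is the discounted value of the ordinary game with kernel $P$.

Fix two stationary policies. Let $G$ and $G^0$ be their state transition matrices under $P$ and $P^0$, and let $\bar r\in[0,1]^S$ be their mean reward vector. Their payoff under $P$ is $(I+(I-G)/\theta)^{-1}\bar r$, and similarly under $P^0$.

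We have $e^{-\delta}G^0\le G\le e^\delta G^0$, and a forest has fewer than $S$ edges. By (F3), corresponding entries of the two inverses differ by a factor of at most $e^{2S\delta}$. Their rows are probability vectors, so corresponding rows are within TV distance $1-e^{-2S\delta}\le\zeta$.

Every stationary payoff therefore changes by at most $\zeta$, and (F1) gives $\|w_\theta-v_\theta\|\le\zeta$. Since $v_\theta\to v$, the bounds (5) hold for all large $x$.

**Step 2: Controlling the dependence on the counter.** Equation (4) defines $w_\theta$ by a first-order formula. By (F2), $\|\partial_\theta w_\theta\|=O(\theta^{\alpha-1})$ near zero, for some $\alpha>0$. Also $|\theta'(x)|\le3\theta(x)/x$. Therefore

$$\frac{\|\partial_xu_x\|}{\theta(x)}=O\big(\theta(x)^\alpha\log^2x\big)\longrightarrow0 .$$

The derivative of $-1/\log x$ is $\theta(x)$, so $\partial_xY(s,x)=(1+o(1))\theta(x)$. Moreover, $\theta(y)/\theta(x)\to1$ uniformly for $|y-x|\le2$. Integrating from $x$ to $x'$ proves (6) for large $M$. ∎

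## C Proof of Theorem 4.1 and Corollary 4.2

The following lemma covers both a hostile and a helpful nature. Put $C_0=4/(\zeta\,\theta(M+1))$.

**Lemma C.1.** *Let $\kappa\in[0,1/2]$ and $m\in[0,1]$. Suppose that every row selected by nature has the form $(1-\kappa)P'+\kappa Q$, where $P'\in\mathcal M_\delta(P^0_{s,a,b})$ and $Q$ is a distribution with $Qv\ge m$. Both may depend on the history and the current actions. Then, against every opponent and for every $H$, the policy $\widehat\mu$ obtains*

$$\mathbb E\sum_{h=1}^Hr_h\ \ge\ \sum_{h=1}^H\Big[m+(1-\kappa)^{h-1}\big(v(s_1)-m\big)\Big]-9\zeta H-C_0(1+\kappa H).$$

Steps 1–3 prove the lemma, and Step 4 deduces the theorem.

### C.1 Step 1: The drift of the potential

By (5), for all $x\ge M$,

$$v(s)-3\zeta\le Y(s,x)\le v(s)+2\zeta,\qquad-\zeta\le Y(s,x)\le1.\tag{8}$$

Condition on a history with current state $s$ and counter $x$, and write $\theta=\theta(x)$. The expectations in this step are over the current actions. These actions determine the reward $r$ and the next counter $x'$, which satisfies

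$$|x'-x|\le2,\qquad x'-x\ge r-v(s)+4\zeta .$$

The mixed action of $\widehat\mu$ is optimal in (4), so

$$\mathbb E[P'u_x]\ge(1+\theta)u_x(s)-\theta\,\mathbb E[r].$$

Combining these inequalities with (6) gives

$$\begin{aligned}\mathbb E[P'Y(\cdot,x')]&\ge\mathbb E[P'u_x]-\frac1{\log x}+\theta\,\mathbb E[x'-x]-\zeta\theta\\&\ge Y(s,x)+\theta\big(u_x(s)-v(s)+3\zeta\big)\ \ge\ Y(s,x)+\zeta\theta .\end{aligned}$$

By (8), we also have $QY(\cdot,x')\ge m-3\zeta$. Taking total expectations, we find that $y_h=\mathbb E\,Y(s_h,x_h)$ satisfies

$$y_{h+1}\ge(1-\kappa)y_h+\kappa(m-3\zeta)+\frac\zeta2\,\mathbb E\,\theta(x_h).\tag{9}$$

### C.2 Step 2: The values of the visited states

Drop the last term of (9) and iterate from $y_1\ge v(s_1)-3\zeta$. Together with (8), this yields

$$\mathbb E\,v(s_h)\ge y_h-2\zeta\ge m+(1-\kappa)^{h-1}\big(v(s_1)-m\big)-5\zeta .\tag{10}$$

### C.3 Step 3: From state values to rewards

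Sum (9) over $h$ and use (8) to get

$$\frac\zeta2\sum_{h=1}^H\mathbb E\,\theta(x_h)\le y_{H+1}-y_1+\kappa\sum_{h=1}^H(y_h-m+3\zeta)\le2(1+\kappa H).$$

Since $\theta(\cdot)$ is decreasing,

$$\sum_{h=1}^H\mathbb P(x_h<M+1)\le C_0(1+\kappa H).\tag{11}$$

The floor $M$ in the counter update can act only when $x_h<M+1$, and it then adds at most $1$. Hence, on every path,

$$0\le x_{H+1}-x_1\le\sum_{h=1}^H\Big(r_h-v(s_h)+4\zeta+\mathbf 1\{x_h<M+1\}\Big).$$

Taking expectations and inserting (10) and (11) proves Lemma C.1. ∎

### C.4 Step 4: Summing up

Take $H_0=2C_0/\zeta$ and $\eta_0=\min\{\delta p/8,\ \zeta/(4C_0)\}$. By Lemma A.1, $\kappa^\pm\le1/2$ and $C_0(1+\kappa^\pm H)\le\zeta H$. The total error in Lemma C.1 is therefore at most $10\zeta H=\varepsilon H/2$. Its main term equals $Hv(s_1)-\kappa f(\kappa,H)(v(s_1)-m)$.

By Lemma A.1(a), every nature in $\mathcal U^+$ meets the hypothesis with $\kappa=\kappa^+$ and $m=\min v$. By Lemma A.1(b), one nature in $\mathcal U^-$ meets it with $\kappa=\kappa^-$ and $m=\max v$: it always leaks to a maximizer of $v$. These observations give the first inequality below for both signs, and player symmetry gives the second:

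$$\inf_{\nu'}V^{\widehat\mu,\nu',\pm}\ge\Phi^\pm-\frac{\varepsilon H}2,\qquad\sup_{\mu'}V^{\mu',\widehat\nu,\pm}\le\Phi^\pm+\frac{\varepsilon H}2 .$$

Subtracting them bounds the gap, and (3) bounds the values. ∎

### C.5 Proof of Corollary 4.2

Let $\widehat P$ be the empirical kernel. Zero entries of $P^0$ are estimated exactly. By the Chernoff bound, each positive entry has relative error above $\delta/4$ with probability at most $2e^{-Np\delta^2/48}$. A union bound shows that, with probability at least $1-\beta$,

$$\mathcal M_{\delta/2}(P^0_{s,a,b})\subseteq\mathcal M_\delta(\widehat P_{s,a,b})\quad\text{for all }(s,a,b).$$

On this event, the rows described in Lemma A.1 meet the hypothesis of Lemma C.1 for the empirical game. Step 4 then bounds the true gap, with the empirical limit value in place of $v$. There are finitely many possible empirical kernels, so we may use the largest of their constants $C_0$. ∎

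## D Proof of Theorem 4.3

### D.1 Step 1: Constructing the game

We use the Big Match [11]. In the initial state, the min-player chooses $\xi\in\{-1,1\}$ and the max-player either continues or stops. Continuing pays $(1+\xi)/2$ and leaves the state unchanged. Stopping pays $(1-\xi)/2$ and leads to an absorbing state with that same reward. For a level $\sigma<1$, put

$$\gamma=1-\sigma,\qquad\ell_h=\sum_{j=0}^{H-h}\gamma^j,\qquad T_h=\gamma^{h-1}\ell_h .$$

The TV ball around a deterministic row $e_s$ is $\{\gamma e_s+\sigma Q:Q\in\Delta(\mathcal S)\}$. A minimizing nature sends the free mass to the absorbing state with reward $0$. A maximizing nature sends it to the one with reward $1$. For Markov policies and level $\sigma$, the values at the initial state are therefore

$$V^{\mu,\nu,+}=J_\sigma,\qquad V^{\mu,\nu,-}=J_\sigma+H-T_1,\qquad J_\sigma=\sum_{h=1}^H\gamma^{h-1}\,\mathbb E_{P^0}[r_h].$$

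### D.2 Step 2: The loss of a Markov policy

Let $F_h$ be the nominal probability that $\mu$ continues at all steps up to and including $h$. Put $F_0=1$ and $q_h=F_{h-1}-F_h$. Because $\mu$ is Markov, these numbers do not depend on the opponent. Against a fixed sequence $(\xi_h)$,

$$J_\sigma=\frac{T_1}2+\frac12\sum_h\xi_hT_h\Big(\frac{F_h}{\ell_h}-q_h\Big).$$

Uniform signs give $T_1/2$ against every $\mu$. Stopping with conditional probability $1/(1+\ell_h)$ gives $T_1/2$ against every sequence. Thus the optimal value of $J_\sigma$ is $T_1/2$. By choosing the signs, the opponent makes $\mu$ fall short of either optimal robust value at level $\sigma$ by

$$G_\sigma=\frac12\sum_hT_h\Big|\frac{F_h}{\ell_h}-q_h\Big| .$$

By (3), both claims follow once $G=\max\{G_{c/H},G_{c'/H}\}$ is shown to be $\Omega(H)$.

### D.3 Step 3: Comparing two levels

Use unprimed symbols for the level $c/H$ and primed symbols for $c'/H$. Set $n=\lceil H/2\rceil$ and

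$$\varrho=\frac{\ell'_n}{\ell_n},\qquad g=\frac{2G}{T_n},\qquad a=\sum_{h\le n}\frac{F_h}{\ell_h},\qquad a'=\sum_{h\le n}\frac{F_h}{\ell'_h}.$$

For $h\le n$ we have $T_h'\ge T_h\ge T_n$. Hence both $a$ and $a'$ are within $g$ of $\sum_{h\le n}q_h=1-F_n$.

The sequence $(\gamma'/\gamma)^j$ increases, so $\ell'_h/\ell_h\ge\varrho$ for $h\le n$. It follows that $(\varrho-1)a'\le a-a'\le2g$. Also $a'\ge nF_n/H\ge F_n/2$. Consequently,

$$1\le F_n+a'+g\le3a'+g\le g\,\frac{\varrho+5}{\varrho-1},\qquad\text{so}\qquad G\ge\frac{T_n(\varrho-1)}{2(\varrho+5)} .$$

As $H\to\infty$,

$$\frac{T_n}H\to\int_{1/2}^1e^{-ct}\,dt>0,\qquad\varrho\to\frac{\int_0^{1/2}e^{-c't}\,dt}{\int_0^{1/2}e^{-ct}\,dt}>1 .$$

This proves the theorem. ∎

## E Proof of Theorem 4.4

Write $\gamma=1-\sigma$ and $m_h=\min W_h$, and note that $0\le W_h\le L$. By (3) and player symmetry, it suffices to prove

$$\sup_{\mu'}V^{\mu',\nu^\sigma,+}\le U^+,\qquad\inf_{\nu'}V^{\mu^\sigma,\nu',+}\ge U^+-3\Lambda .$$

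### E.1 Step 1: The upper estimate

Let nature use the admissible row $\gamma P^0+\sigma e_{s^*}$, where $s^*$ minimizes $W_{h+1}$. Under $\nu^\sigma$, conditionally on any history ending in $s$,

$$\mathbb E[r_h+W_{h+1}(s_{h+1})]\le W_h(s)+\sigma m_{h+1}.$$

Summing over $h$ gives the first inequality.

### E.2 Step 2: Bounding one perturbed row

Let $P$ be admissible for $P^0$. Nature moves mass at most $\sigma$, and takes it from the support of $P^0$. Thus, for every vector $w$,

$$Pw\ge P^0w-\sigma\Big(\max_{\operatorname{supp}P^0}w-\min w\Big).\tag{12}$$

In particular, $PW_{h+1}\ge\gamma P^0W_{h+1}+\sigma m_{h+1}-\sigma L$. Summing over $h$ shows that $\mu^\sigma$ guarantees $U^+-\sigma HL$.

Put $\eta=\sigma\sqrt{L/p}$. It remains to show that $\mu^\sigma$ guarantees $U^+-3\eta H$. Since $\sigma L\le1$, we may assume $\eta\le1$.

### E.3 Step 3: Charging the loss to the variance

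Let $\psi(x)=x+\eta x^2/(2L)$. This function is increasing and $2$-Lipschitz on $[0,L]$. For a nominal row $P^0$, put $\bar w=P^0W_{h+1}$ and $\tau^2=\operatorname{Var}_{P^0}(W_{h+1})$. Then

$$P^0\psi(W_{h+1})=\psi(\bar w)+\frac{\eta\tau^2}{2L},\qquad\max_{\operatorname{supp}P^0}W_{h+1}\le\bar w+\frac\tau{\sqrt p}.$$

Apply (12) to $\psi(W_{h+1})$ and minimize over $\tau$:

$$\begin{aligned}P\psi(W_{h+1})&\ge\gamma\psi(\bar w)+\sigma m_{h+1}+\frac{\eta\tau^2}{2L}-\frac{2\sigma\tau}{\sqrt p}\\&\ge\gamma\psi(\bar w)+\sigma m_{h+1}-2\eta .\end{aligned}\tag{13}$$

Now average over the actions at a history ending in $s$. The policy $\mu^\sigma$ ensures $\mathbb E[r_h+\gamma\bar w]\ge W_h(s)$. Since $r_h\le1$, Jensen's inequality gives

$$\mathbb E[\gamma\bar w^2]\ge(\mathbb E[\gamma\bar w])^2\ge(W_h(s)-1)_+^2\ge W_h(s)^2-2L .$$

Hence $\mathbb E[r_h+\gamma\psi(\bar w)]\ge\psi(W_h(s))-\eta$. Combining this with (13),

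$$\mathbb E\big[r_h+\psi(W_{h+1}(s_{h+1}))\big]\ge\psi(W_h(s))+\sigma m_{h+1}-3\eta .$$

Sum over $h$, and use $\psi(0)=0$ and $\psi(W_1)\ge W_1$. ∎

Rounding each $W_h$ down by at most $2^{-b}$ adds $O(H2^{-b})$ to these estimates. Algorithm 2 can therefore be run with polynomial bit complexity.

## F Proof of Theorem 4.5

### F.1 Step 1: Constructing a family of hard games

Let $(R,C)$ be a bimatrix game with entries in $[0,1]$. Put

$$\gamma=1-\sigma,\qquad n=\lfloor L/4\rfloor,\qquad q=\max\{p,\sigma\},\qquad k=1+\lceil3\sqrt{qn}\,\rceil .$$

Then $n\ge L/8$ and $\sigma n\le1/4$. The states are the integers $-k,\dots,k$ and an initial state $\mathsf c$.

The horizon contains $J=\lfloor H/(2n+1)\rfloor\ge H/(6n)$ blocks, each with steps $0,\dots,2n$. Unless specified below, the reward is $1/2$ and the state stays unchanged. This also applies after the last block.

- At step $0$, state $\mathsf c$ moves to $k,-k,\mathsf c,0$ with probabilities $\frac14+z_{ab}$, $\frac14-z_{ab}$, $\frac14+y_{ab}$, $\frac14-y_{ab}$. We choose $y_{ab},z_{ab}\in[-\frac18,\frac18]$ in Step 3.
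- At steps $1,\dots,n$, each integer state $j$ with $|j|<k$ moves to each of $j\pm1$ with probability $q$, and otherwise stays.
- At steps $n+1,\dots,2n$, the integer state $j$ pays $(1+j/k)/2$.
- At step $2n$, every state moves to $\mathsf c$.

All positive transition probabilities are at least $p$.

Let $Z_t$ be the max-player's robust value for the rewards from step $t$ to the end of a block. For $t\ge1$ it does not depend on the policies. State $-k$ minimizes $Z_t$, because nature can hold it at the lowest reward throughout.

State $k$ maximizes $Z_t$ for $t\ge1$, by backward induction. It has the highest reward, and every row has robust expectation at most $\gamma\max Z_{t+1}+\sigma\min Z_{t+1}$, with equality for $e_k$. Consequently,

$$D:=Z_1(k)-Z_1(-k)=\sum_{t=n+1}^{2n}\gamma^{t-1}\ge\frac n2,\qquad Z_1(\mathsf c)=Z_1(-k)+\frac D2 .$$

Define $\pi=Z_1(\mathsf c)-Z_1(0)$, and note that $\pi\le D/2$. Under the reflection $j\mapsto-j$, the same constants $D$ and $\pi$ apply to the min-player with rewards $1-r$.

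### F.2 Step 2: Bounding $\pi$ from below

Start at state $0$ at step $1$. Let nature divert mass $\sigma$ to $-k$ at every step. While the walk is in the interior during steps $1,\dots,n$, nature takes this mass from the upward move.

The probability of no diversion is $\gamma$ per step, whatever the position. Conditionally on no diversion, the position is a walk $X$ stopped at $\pm k$, with upward probability $(q-\sigma)/\gamma$ and downward probability $q/\gamma$. Therefore

$$Z_1(0)-Z_1(-k)\le\frac D2\Big(1+\frac{\mathbb EX_n}k\Big).$$

Over $n$ steps, the unstopped walk has total drift of magnitude $\sigma n/\gamma<1$ and variance at most $3qn$. By Kolmogorov's maximal inequality, it reaches $\pm k$ with probability at most $3qn/(k-1)^2\le1/3$. Thus $\mathbb EX_n\le-\frac23\sigma n$.

Since $k\le5\max\{1,\sqrt{pn}\}$, we obtain

$$\pi\ge\frac{\sigma n^2}{6k}\ge\frac{\sigma n}{30}\min\{n,\sqrt{n/p}\},\qquad J\pi\ge\frac{\Lambda}{1440}.\tag{14}$$

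### F.3 Step 3: Putting all together

The rational constants $D$ and $\pi$ depend only on $(H,\sigma,p)$. Choose

$$y_{ab}=\frac{R_{ab}+C_{ab}}{16},\qquad z_{ab}=\frac{\pi(R_{ab}-C_{ab})}{16D}.$$

The row from $\mathsf c$ at step $0$ puts mass at least $\sigma$ on $k$. Its robust expectation is therefore $P^0Z_1-\sigma D$. Up to additive constants, the players' robust payoffs for a block are

$$z_{ab}D+y_{ab}\pi=\frac\pi8R_{ab}\qquad\text{and}\qquad-z_{ab}D+y_{ab}\pi=\frac\pi8C_{ab}.$$

At the end of a block, every nominal row equals $e_{\mathsf c}$. For Markov policies, each later block thus contributes $\gamma Z_0(\mathsf c)+\sigma Z_0(-k)$, whatever happened earlier, and $Z_0(-k)$ is a constant.

Let $(\mu_i,\nu_i)$ be the mixed actions at $\mathsf c$ at the start of block $i$. The max-player's total robust payoff is a constant plus

$$\frac\pi8\sum_{i=1}^J\omega_i\,\mu_i^\top R\nu_i,\qquad\omega_1=1,\quad\omega_i=\gamma\ \ (i\ge2).$$

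The min-player's payoff has the same form with $C$ in place of $R$.

**Proof of (b).** Each player can deviate to a best response in every block. If $\mathrm{Gap}_{\sf N}\le c_2\Lambda$, then by (14) there is a block in which the two bimatrix regrets sum to at most

$$\frac{16c_2\Lambda}{\gamma J\pi}\le27000\,c_2 .$$

Take $c_2=\min\{\epsilon_0,1\}/27000$. Checking the $J$ blocks then finds an $\epsilon_0$-Nash equilibrium of $(R,C)$, and (F4) applies.

**Proof of (a).** Take $R=C=0$. The vector $U^+$ is the value obtained when every robust expectation is replaced by $\gamma P^0w+\sigma\min w$. Under this replacement, the within-block values of $\pm k$ and $\mathsf c$ at step $1$ are unchanged. The value of state $0$ rises by $\pi$, because the nominal walk is a martingale.

Each block's value at $\mathsf c$ therefore rises by at least $\gamma\pi/4$. Hence

$$U^+(\mathsf c)-V^{\star,+}(\mathsf c)\ge\frac{\gamma^2J\pi}4\ge c_2\Lambda .\qquad∎$$

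## G Proof of Theorem 4.6

By player symmetry, it suffices to treat $V^{\star,+}$. Fix an integer $n\ge1$. For real $t\in(0,1/n)$, put $\lambda=nt$, and let $\Psi$ be the robust Bellman operator at level $ct$. This operator is nonexpansive. Define

$$Z^0=0,\qquad Z^k=\Psi\big((1-\lambda)Z^k+\lambda Z^{k-1}\big),\quad k=1,\dots,n .$$

Each $Z^k$ is the unique fixed point of a contraction of $[0,k/\lambda]^S$. Hence $t\mapsto tZ^n$ is bounded and semialgebraic. By (F2), it converges as $t\downarrow0$.

Let $d(k,j)=\|Z^k-\Psi^j(0)\|$. Then $d(0,j)\le j$ and $d(k,0)\le k/\lambda$. For $k,j\ge1$, nonexpansiveness gives

$$d(k,j)\le(1-\lambda)\,d(k,j-1)+\lambda\,d(k-1,j-1).$$

Let $\tau_k$ be the time of the $k$-th success in independent trials with success probability $\lambda$. The numbers $\mathbb E|\tau_k-j|$ satisfy these three relations with equality. By induction, $d(k,j)\le\mathbb E|\tau_k-j|$.

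For $t=1/H$, the variable $\tau_n$ has mean $H$ and variance at most $H^2/n$. Therefore

$$\big\|V^{\star,+}/H-tZ^n\big\|\le n^{-1/2}.$$

In each coordinate, the upper and lower limits of $V^{\star,+}/H$ thus differ by at most $2n^{-1/2}$. Since $n$ is arbitrary, the limit exists. ∎
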